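# Invariant Attitude Estimators with a Bias Integrator Either Dissipate an Energy or Can Lock onto a False Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational attitude estimator and the nonlinear complementary filter remove a constant rate gyro bias by integrating the gradient of an energy in the measurement residuals. This structure has served as a sufficient condition for stability under arbitrary attitude motion. Here it is shown to be necessary among smooth estimators made of an invariant attitude filter, with nonlinear internal dynamics of any finite dimension, and a constant-gain bias integrator. The assumptions are that the filter is locally exponentially stable, that the whole estimator is so for a body at rest, and that the filter can always be steered back into its domain of attraction. Exactly one of two alternatives then holds. Either the filter dissipates a lower semicontinuous energy whose attitude gradient is the bias update, or, for every integrator gain, some smooth periodic motion traps an open set of initial estimates away from the true bias, even with perfect measurements. These motions may be fast. For the Wahba gradient followed by a strictly proper minimal linear filter, the first alternative holds exactly when the filter equations follow from the Lagrange-d'Alembert principle. For linear filters with strict dissipation, convergence is almost global along every motion with bounded angular velocity.

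## 1. Introduction

Attitude estimators on spacecraft and unmanned vehicles combine direction measurements with rate gyros whose bias has to be learned during operation. When no dynamics model is trusted, the estimator must work whatever the body does. Izadi, Viswanathan, Sanyal, Silvestre and Oliveira [1], extending [2], address this requirement with a mechanical construction. Their attitude filter comes from the Lagrange-d'Alembert principle, their bias estimate integrates the gradient of the potential, and the total energy of the errors is nonincreasing along every motion. This paper asks whether a designer has any other choice.

We consider an arbitrary invariant attitude filter coupled to a constant-gain bias integrator. Under the local stability and recoverability assumptions (A1)–(A3) of Section 2, the results are the following.

1. Either the filter has an energy, or, for every integrator gain, some periodic motion produces a robust false lock. Thus almost global convergence for all periodic motions forces the bias update to be the gradient of a dissipated energy (Theorem 4.1).
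2. If passivity already fails for the linearized filter, a false lock can be reached from an arbitrarily small bias error (Theorem 4.2).
3. Among all attitude-dependent scalar weightings of the Wahba gradient in the bias law, only those of the form $\Phi'(\mathcal U^0)$ used in [1] can avoid false lock (Corollary 4.4).
4. For the Wahba gradient followed by a minimal linear filter, absence of false lock is equivalent to positive realness. In the strictly proper case it is also equivalent to the Lagrange-d'Alembert form (Theorem 5.1). Strict dissipation gives almost global convergence for every motion with bounded angular velocity (Theorem 5.2).

Earlier work on attitude and bias estimation gives sufficient conditions. Invariant observers are developed in [3], [4], and the complementary filter with a gradient bias law in [5]. Khosravian et al. [6] extend that law to Lie groups and show that bias makes the error dynamics nonautonomous on nonabelian groups. Zlotnik and Forbes [7] show that stability is retained when the innovation passes through a strictly positive real system. Global convergence is obtained outside $\mathrm{SO}(3)$ in [8]. With reduced sensing, constant-gain filters are available when there is no bias [9], [10], while the recent treatment of bias in [11] is local and uses a Riccati equation.

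The closest necessity results come from other subjects. Colgate and Hogan [12] and Khong and van der Schaft [13] prove, for classes of linear systems, that stability against every passive environment requires passivity. Stramigioli [14] constructs, for a nonlinear system that is not passive, a passive environment that draws arbitrarily much energy from it. In adaptive control, Kokotović, Riedle and Praly [15] give a local stability criterion for slow adaptation with a given periodic regressor, and Pomet, Coron and Praly [16] study periodic solutions in slow adaptive control of linear plants. We use the idea of an energy reservoir from [14], the available storage of Willems [17], and relaxed controls [18]. The linear instability in Theorem 4.2(a) rests on the mechanism of [15].

Two features distinguish the present problem. The environment cannot be designed: it is one fixed integrator, and only an open-loop periodic motion is free. Also, one nonconvergent solution proves nothing, since almost global convergence allows a null set of them. The main step is to turn any violation of passivity, however far from the equilibrium, into an open trapping set. It uses full turns of the attitude error to measure the size of the bias error.

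The necessity results put no common bound on the angular velocities of the motions. They do not cover estimators whose gains adapt to the motion through a Riccati equation, or bias laws with leakage or projection.

Section 2 defines the class of estimators. Section 3 constructs the false lock, and Section 4 proves the necessity results. Section 5 treats linear internal dynamics. Section 6 gives examples, and Section 7 concludes.

## 2. Measurement Model and Class of Estimators

Let $R\in\mathrm{SO}(3)$ be the rotation from the body frame to the inertial frame. A *motion* is a smooth curve $R:[0,\infty)\to\mathrm{SO}(3)$. With the known inertial directions as the columns of $E$, the model is

$$\dot R=R\Omega^\times,\qquad U^m=R^TE,\qquad \Omega^m=\Omega+\beta, \tag{1}$$

where the bias $\beta$ is constant and there is no noise. We study the estimators

$$\dot{\hat R}=\hat R(\Omega^m-\hat\beta)^\times-\xi^\times\hat R,\qquad \dot z=\phi,\qquad P\dot{\hat\beta}=\hat R^T\sigma. \tag{2}$$

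Here $z\in\mathbb R^n$, $n\ge0$, is an internal state and $P$ is symmetric positive definite. Invariance means that $\xi,\phi,\sigma$ depend only on $z$ and on $\hat RU^m=XE$, where $X=\hat RR^T$. We allow them to be any smooth functions of $x=(X,z)$ that vanish at $o=(I,0)$.

With $\tilde\beta=\beta-\hat\beta$, the error equations consist of the *filter*

$$\dot X=Xb^\times-\xi(x)^\times X,\qquad \dot z=\phi(x),\qquad y=X^T\sigma(x), \tag{3}$$

with input $b$ and output $y$, in feedback with

$$b=R\tilde\beta,\qquad P\dot{\tilde\beta}=-R^Ty. \tag{4}$$

Gradients on $\mathrm{SO}(3)$ are defined by $\frac{d}{ds}f(e^{s\eta^\times}X)|_{s=0}=\eta\cdot\nabla f(X)$. Wahba's cost with weights $W$, and its gradient, are

$$\mathcal U^0=\operatorname{tr}\big(K(I-X)\big),\qquad \tau=\nabla\mathcal U^0=\operatorname{vex}(XK-KX^T),$$

where $K=EWE^T$. Unless stated otherwise, $K$ is positive semidefinite with distinct eigenvalues. If $\varepsilon$ is the vector part of a unit quaternion for $X$, then $\mathcal U^0=2\varepsilon^TJ\varepsilon$ with $J=\operatorname{tr}(K)I-K\succ0$. Thus $\mathcal U^0$ is given by a quadratic form with four distinct eigenvalues on $\mathbb{RP}^3$. It has four nondegenerate critical points, of indices $0,1,2,3$. Its regular level sets are nonsingular real quadrics, which are connected.

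In the variable $z=\hat R\omega$, where $\omega$ is the angular velocity residual, the estimator of [1] reads

$$\xi=z,\qquad m\dot z=\sigma-\hat RD\hat R^Tz,\qquad \sigma=\Phi'(\mathcal U^0)\,\tau. \tag{5}$$

Here $m>0$, $D\succ0$, and we take $\Phi$ smooth with $\Phi(0)=0$ and $\Phi'>0$. This is of the form (2) when $D$ is scalar. General $D$ is covered by Proposition 4.3 and Theorem 5.2. The filter of [5] has $n=0$, $\sigma=\tau$ and $\xi=k\tau$.

Let $(A,B,C)$ be the linearization of (3) at $o$ in the coordinates $(\theta,z)$, where $X=e^{\theta^\times}$, so that $B=[I\ \ 0]^T$. Put $G(s)=C(sI-A)^{-1}B$. An *input* is a piecewise continuous function $b$ on a compact interval. Saying that an input steers one state to another includes existence of the solution. We use three assumptions.

- **(A1)** $A$ is Hurwitz. The open domain of attraction of $o$ for $b=0$ is denoted by $\mathcal B$.
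- **(A2)** There is a unit vector $v$ with $\kappa:=v^TG(0)v>0$.
- **(A3)** Every state of (3) can be steered into $\mathcal B$ by some input.

Given (A1), assumption (A2) holds whenever the whole estimator is locally exponentially stable for a body at rest. Indeed, the characteristic polynomial of its linearization takes the value $\det(-A)\det G(0)/\det P$ at zero. Hence $\det G(0)>0$, and the real $3\times3$ matrix $G(0)$ has a positive eigenvalue. Since $b$ controls $X$ freely, (A3) holds whenever $z$ tends to zero while $X$ is held at $I$.

**Definition 2.1.** An *energy* for the filter is a lower semicontinuous function $\mathcal H:\mathrm{SO}(3)\times\mathbb R^n\to(-\infty,+\infty]$ with $\mathcal H(o)=0$ such that every solution of (3) satisfies

$$\mathcal H(x(T))\le\mathcal H(x(0))+\int_0^Tb\cdot y\,dt. \tag{6}$$

**Definition 2.2.** A periodic motion has a *false lock at* $\tilde\beta_0$ if there is a compact set $\mathcal N$ of errors $(x,\tilde\beta)$ such that:

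- $(o,\tilde\beta_0)$ is an interior point of $\mathcal N$;
- $\tilde\beta\neq0$ everywhere on $\mathcal N$;
- the period map of (3)–(4) is defined on $\mathcal N$ and sends it into its interior.

No solution starting in $\mathcal N$ has $\hat\beta\to\beta$, although some of these solutions start with the exact attitude. The trapping property survives all sufficiently small bounded perturbations of the equations.

## 3. Exchange of Energy Between the Filter and the Bias Estimate

Assume (A1) and (A2) throughout this section. The *work* of an input is $\int b\cdot y\,dt$. An input is *active* if it steers $o$ into $\mathcal B$ and has negative work. We show that a single active input leads to a false lock.

### A. Dependence of the Work on the Input Amplitude

A *pause* is an interval on which $b=0$. A long enough pause carries any compact subset of $\mathcal B$ into any neighborhood of $o$.

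A *pulse* of size $\eta\in\mathbb R^3$ is the input $\eta/\epsilon$ applied for time $\epsilon$. In the time variable $t/\epsilon$, equations (3) become $X'=X\eta^\times-\epsilon\xi^\times X$ and $z'=\epsilon\phi$. For a pulse started at $(X,z)$, it follows that

$$\text{end state}\to(Xe^{\eta^\times},z),\qquad \text{work}\to\int_0^1\eta\cdot y(Xe^{s\eta^\times},z)\,ds \tag{7}$$

as $\epsilon\to0$, uniformly for $\eta$ in compact sets.

Let $\mathcal I$ be a compact interval. Call $b$ *admissible on* $\mathcal I$ if $ab$ steers $o$ into $\mathcal B$ for every $a\in\mathcal I$, and write $\mathcal W_b(a)$ for the work of $ab$. Two admissible inputs $b_1,b_2$ can be joined by a long pause. By compactness of $\mathcal I$ and continuous dependence on initial states, the result is admissible, and its work is as close as desired to $\mathcal W_{b_1}+\mathcal W_{b_2}$, uniformly on $\mathcal I$.

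**Lemma 3.1.** *If an active input exists, then there are $\delta>0$ and an input $b_*$, admissible on $[1,1+\delta]$, such that*

$$\mathcal W_{b_*}(1)<0<\mathcal W_{b_*}(1+\delta). \tag{8}$$

*Proof:* We first construct a probing input whose work depends on an initial attitude offset. Put $h(t)=\int_0^tv^TCe^{As}Bv\,ds$. Since $h(t)\to\kappa>0$, there is $L$ with $h(L)>0$ and $\int_0^Lh\,dt>0$.

Let $x_\vartheta=(e^{\vartheta v^\times},0)$. Apply the constant input $\alpha v$ on $[0,L]$ from $x_\vartheta$, and put $Y(\vartheta,\alpha)=\int_0^Lv\cdot y\,dt$. This function is smooth near the origin and vanishes there. Linearization gives

$$\partial_\vartheta Y(0,0)=h(L),\qquad \partial_\alpha Y(0,0)=\int_0^Lh\,dt.$$

Fix a small $\alpha>0$ and call this input the probe. Its work $j(\vartheta)=\alpha Y(\vartheta,\alpha)$ satisfies $j(0)>0$ and $j'(0)>0$, and it ends in $\mathcal B$ for small $\vartheta$.

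Define

$$\psi(\vartheta)=\int_0^\vartheta v\cdot y(x_s)\,ds,\qquad c(\vartheta)=j(\vartheta)+\psi(\vartheta)+\psi(-\vartheta).$$

Then $c(0)>0$ and $c'(0)>0$. Fix $\vartheta_0>0$ so small that $c(\vartheta_0)>c(0)$ and that, for $0\le\vartheta\le\vartheta_0$, both $x_{-\vartheta}$ and the end state of the probe from $x_\vartheta$ lie in $\mathcal B$.

Let $b_0$ be active, with work $-\gamma<0$. Choose positive integers $n_1,n_2$ with

$$n_2\,c(0)<n_1\gamma<n_2\,c(\vartheta_0). \tag{9}$$

For a positive integer $N$, put $\delta=\vartheta_0/(2\pi N)$. Write $a\in[1,1+\delta]$ as $a=1+\vartheta/(2\pi N)$. Let $b_+$ be a pulse of size $2\pi Nv$ followed by the probe, and let $b_-$ be a pulse of size $-2\pi Nv$.

After multiplication by $a$, the two pulses have sizes $\pm(2\pi N+\vartheta)v$. By (7), their end states from $o$ tend to $x_{\pm\vartheta}$ as they are shortened. Because $x_s$ is $2\pi$-periodic in $s$, their works tend to

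$$\psi\big(\pm(2\pi N+\vartheta)\big)=\pm N\psi(2\pi)+\psi(\pm\vartheta).$$

The terms proportional to $N$ cancel in the sum.

Now take $N$ large, so that the factor $a$ has arbitrarily little effect on $b_0$ and on the probe. Then take the pulses short. The inputs $b_0,b_+,b_-$ are admissible on $[1,1+\delta]$. On this interval $\mathcal W_{b_0}$ is uniformly close to $-\gamma$, and $\mathcal W_{b_+}+\mathcal W_{b_-}$ is uniformly close to $c(\vartheta)$.

Join $n_1$ copies of $b_0$ and $n_2$ copies of each of $b_\pm$ by long pauses. The resulting work is arbitrarily close to $n_2c(\vartheta)-n_1\gamma$, so (9) gives (8). $\square$

### B. Action of the Motion on the Bias Error

Let $dR$ be normalized Haar measure. For a $3\times3$ matrix $M$ of operator norm at most $1/9$, put

$$\rho_M(R)=1+3\operatorname{tr}(M^TR).$$

Since $\int R\,dR=0$ and $\int R_{ij}R_{kl}\,dR=\delta_{ik}\delta_{jl}/3$, this is a probability density with mean $M$. The next statement is a form of the classical chattering lemma [18].

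**Lemma 3.2.** *Let $\dot\chi=f(\chi,R)$ be a smooth system. Let $M(t)$ be piecewise continuous on $[0,T]$, with $\|M\|\le1/9$. Suppose that the solutions of*

$$\dot\chi=\int f(\chi,R)\rho_{M(t)}(R)\,dR \tag{10}$$

*from a compact set exist on $[0,T]$. Then there are smooth curves $R_j:[0,T]\to\mathrm{SO}(3)$, equal to $I$ near both ends, whose time-$T$ maps converge to that of (10) uniformly on this set.*

*Proof:* Divide $\mathrm{SO}(3)$ into small cells and $[0,T]$ into short intervals. In each interval, visit one point of each cell for a fraction of the time equal to the mean mass of that cell under $\rho_{M(t)}$. Since $\mathrm{SO}(3)$ is connected, this step function can be made smooth, and equal to $I$ near the ends, by changing it on a set of arbitrarily small length.

As the construction is refined,

$$\int_0^t\Big(g(s,R_j(s))-\int g(s,R)\rho_{M(s)}(R)\,dR\Big)ds\to0$$

uniformly in $t$ and over any compact family of continuous functions $g$. Embed the state manifold in a Euclidean space and take $g(s,R)=f(\chi(s),R)$, with $\chi$ ranging over the given solutions of (10). Gronwall's inequality proves the claim. $\square$

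Each $R_j$ extends to a smooth $T$-periodic motion. Equations (3)–(4) are affine in $R$, so for them (10) simply replaces $R$ by $M$. We call these the *relaxed* equations. The choice $M=0$ gives a pause during which $\tilde\beta$ is constant.

Let $q_1,q_2,q_3$ be a $P$-orthogonal basis. Put $p_i=q_i^TPq_i$ and write $\tilde\beta=\sum a_iq_i$. With $M=u(t)(Pq_i)^T/p_i$, the relaxed form of (4) is

$$b=a_iu,\qquad p_i\dot a_i=-u\cdot y,\qquad \dot a_l=0\quad(l\ne i). \tag{11}$$

We call (11) *channel $i$*. The bound $\|M\|\le1/9$ holds if

$$|u|\le\frac{|q_i|}{9\|P\|\|P^{-1}\|}. \tag{12}$$

**Proposition 3.3.** *Suppose that an active input exists. Then for every $P$ there is $r>0$ such that, whenever $|\tilde\beta_0|\ge r$, some periodic motion has a false lock at $\tilde\beta_0$.*

*Proof:* Take $b_*$, defined on $[0,T_*]$, and $\mathcal I=[1,1+\delta]$ from Lemma 3.1. Put $q_1=\tilde\beta_0/(1+\delta/2)$ and complete it to a $P$-orthogonal basis.

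Use channel 1 with $u=b_*$, which satisfies (12) when $|\tilde\beta_0|$ is large. Then

$$a_1(T_*)=a_1(0)-\frac1{p_1}\int_0^{T_*}b_*\cdot y\,dt. \tag{13}$$

As $p_1\to\infty$ and $x(0)\to o$, the integral converges to $\mathcal W_{b_*}(a_1(0))/a_1(0)$, uniformly for $a_1(0)\in\mathcal I$. By (8), the increment in (13) then points strictly inward on fixed neighborhoods of the two ends of $\mathcal I$. Its size is $O(1/p_1)$ on all of $\mathcal I$. Hence there are $r$ and a neighborhood $\mathcal O_0$ of $o$ such that, for $|\tilde\beta_0|\ge r$, this channel sends $\mathcal O_0\times\mathcal I$ into $\mathcal B\times\operatorname{int}\mathcal I$. Fix such a $\tilde\beta_0$.

For $i=2,3$, use channel $i$ with the constant $u=\epsilon v$. Its linearization at $(x,a_i)=(o,0)$ has characteristic polynomial

$$\det(sI-A)\big(s+\epsilon^2v^TG(s)v/p_i\big). \tag{14}$$

For small $\epsilon$, one root is $-\epsilon^2(\kappa+o(1))/p_i$ and the others are near the eigenvalues of $A$. Fix $\epsilon>0$ so that (12) holds and both channels are locally exponentially stable. Choose a compact neighborhood $\mathcal O\subset\mathcal O_0$ of $o$ and $\mu>0$ such that $\mathcal O\times[-\mu,\mu]$ lies in both domains of attraction.

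In the coordinates $(x,a_1,a_2,a_3)$, set

$$\mathcal N=\mathcal O\times\mathcal I\times[-\mu,\mu]^2.$$

This set avoids $\tilde\beta=0$ and has $(o,\tilde\beta_0)$ in its interior. Apply four stages in order:

1. Channel 1 with $u=b_*$ puts $a_1$ in $\operatorname{int}\mathcal I$ and $x$ in a compact subset of $\mathcal B$.
2. A long pause returns $x$ to $\mathcal O$.
3. Channel 2, run long enough, puts $(x,a_2)$ in the interior of $\mathcal O\times[-\mu,\mu]$.
4. Channel 3 does the same for $(x,a_3)$.

By compactness, the durations can be chosen once for all of $\mathcal N$. The relaxed solution map therefore sends $\mathcal N$ into its interior. By Lemma 3.2, so does the period map of a smooth periodic motion. $\square$

## 4. Necessity of the Energy Structure

### A. Energy or False Lock

The following theorem is the main result.

**Theorem 4.1.** *Under (A1)–(A3), exactly one of the following holds.*

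**(I)** *The filter has an energy $\mathcal H$.*

**(II)** *For every $P$ and every sufficiently large $|\tilde\beta_0|$, some periodic motion has a false lock at $\tilde\beta_0$.*

*In case (I), for every $P$, the function*

$$V=\mathcal H(x)+\tfrac12\tilde\beta^TP\tilde\beta \tag{15}$$

*is nonincreasing along every motion, and no periodic motion has a false lock. The energy is finite at all states reachable from $o$. For each $z$, either $\mathcal H(\cdot,z)\equiv+\infty$, or $\mathcal H(\cdot,z)$ is smooth and*

$$\sigma(X,z)=\nabla_X\mathcal H(X,z). \tag{16}$$

*In particular, (I) holds if, for one gain $P$ and every periodic motion, $\hat\beta\to\beta$ from a dense set of initial errors.*

*Proof:* If there is an active input, Proposition 3.3 gives (II). Suppose there is none. Following [17], define

$$\mathcal H(x)=\sup\Big\{-\int b\cdot y\,dt\ :\ b\text{ steers }x\text{ into }\mathcal B\Big\}.$$

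By (A3), $\mathcal H>-\infty$. The zero input and the absence of active inputs give $\mathcal H(o)=0$. An input that steers $x$ into the open set $\mathcal B$ does the same for nearby states, with work that depends continuously on the state. Thus $\mathcal H$ is lower semicontinuous. Following a given input by any input that steers $x(T)$ into $\mathcal B$, and taking the supremum, gives (6). So (I) holds.

Now let $\mathcal H$ be any energy. By (4), the derivative of $\frac12\tilde\beta^TP\tilde\beta$ is $-b\cdot y$, so $V$ is nonincreasing.

Suppose that $\mathcal N$ is as in Definition 2.2. The function $V$ is lower semicontinuous on $\mathcal N$ and finite at $(o,\tilde\beta_0)$, so it attains a finite minimum. The image of a minimizer under the period map is again a minimizer, and it lies in the interior of $\mathcal N$. Its bias component is nonzero. Shrinking that component slightly lowers $V$ without leaving $\mathcal N$, a contradiction. Hence there is no false lock, and (I) excludes (II).

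Finiteness at reachable states follows from (6). Finally, apply (6) to a pulse and use (7) and lower semicontinuity:

$$\mathcal H(Xe^{\eta^\times},z)\le\mathcal H(X,z)+\int_0^1\eta\cdot y(Xe^{s\eta^\times},z)\,ds.$$

The reversed pulse gives the opposite inequality. Since the exponential map is onto, $\mathcal H(\cdot,z)$ is either everywhere infinite or everywhere finite. In the latter case the equality shows that it is smooth. Differentiating at $\eta=0$ and using $y=X^T\sigma$ gives (16). $\square$

Assumption (A3) was used only to construct $\mathcal H$. The bias errors in (II) may be large. The next result shows when small errors are enough. Recall that a real rational matrix is *positive real* if it is analytic, with positive semidefinite Hermitian part, in $\operatorname{Re}s>0$.

**Theorem 4.2.** *Assume (A1) and (A2), and suppose that $G$ is not positive real. Then, for every $P$:*

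**(a)** *For some periodic motion, the zero error has a Floquet multiplier outside the unit circle and is therefore unstable.*

**(b)** *For every $\tilde\beta_0\ne0$, some motion that is periodic after a finite time carries a neighborhood of $(o,\tilde\beta_0)$ into a false lock.*

*Proof:* There are a real $\nu\neq0$ and $w\in\mathbb C^3$ with $\operatorname{Re}w^*G(i\nu)w<0$. On a long enough interval, the input $b_1=\operatorname{Re}(we^{i\nu t})$ has work $-\gamma<0$ for the linearized filter started at zero.

(a) Use the linearization of channel 1 with $u=b_1$ and $q_1$ large. Starting from $(x,a_1)=(0,1)$, it ends with

$$a_1=1+\gamma/p_1+O(p_1^{-2})>1.$$

Append a pause. As its length tends to infinity, the transition matrix converges to a block triangular matrix whose $x$-rows vanish and which has this value of $a_1$ as an eigenvalue. Fix a long pause. Lemma 3.2, applied to the linearized equations, gives a periodic motion whose monodromy matrix has spectral radius greater than one.

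(b) For small $\epsilon$, the input $\epsilon b_1$ is active for (3), so Proposition 3.3 applies. From every state in a small enough neighborhood of $o$, this input ends in $\mathcal B$, has work at most $-\gamma\epsilon^2/2$, and has work $O(\epsilon^2)$ on each initial subinterval.

Repeat it, with pauses that return the state to this neighborhood. We obtain an input $b$ from $o$ into $\mathcal B$ with

$$|b|\le c_1\epsilon,\qquad \ell(t):=\int_0^tb\cdot y\,ds\le c_1\epsilon^2.$$

The constant $c_1$ does not depend on $\epsilon$ or on the number of repetitions. The final value of $\ell$ can be made as negative as desired.

Take $q_1=\tilde\beta_0$ and set

$$a_1(t)=\big(1-2\ell(t)/p_1\big)^{1/2},\qquad u=b/a_1.$$

Fix $\epsilon$ so small that $a_1\ge1/2$ and (12) holds. These functions solve (11). After enough repetitions the bias error $a_1\tilde\beta_0$ has norm at least $r$, and Proposition 3.3 gives a false lock at this value. A further pause puts the state in the interior of its trapping set.

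Realize this initial segment by Lemma 3.2 and continue with the periodic motion. The result is smooth, since both pieces equal $I$ near the junction. Nearby initial errors enter the same trapping set. $\square$

Gains that are fixed in the body frame, such as a nonscalar $D$ in (5), do not remove the obstruction.

**Proposition 4.3.** *Let $\xi$ and $\phi$ also depend smoothly on $\hat R$, and let them vanish at $x=o$ for every $\hat R$. Let $\sigma$ depend only on $x$. Form the averaged filter by integrating $\xi$ and $\phi$ over $\hat R$ with Haar measure. If the averaged filter satisfies (A1)–(A3) and has no energy, then (II) holds for the original estimator.*

*Proof:* By the proof of Theorem 4.1, the averaged filter has an active input. Since $\hat R=XR$ and Haar measure is invariant, (10) gives the relaxed equations of the averaged filter with one extra term in $\dot x$. That term is linear in $M$, smooth in $x$, and zero at $o$.

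Repeat the proof of Proposition 3.3. In channel 1 the extra term is $O(1/|q_1|)$, so the limit used in (13) is unchanged. In a pause it is zero. In channels 2 and 3 it changes $A$ by $O(\epsilon)$, which leaves the stated locations of the roots of (14) unchanged. The same four stages therefore give a trapping set. $\square$

### B. Restrictions on the Bias Update

**Corollary 4.4.** *Assume (A1)–(A3), let $\sigma$ depend only on $X$, and suppose that for some $P$ no periodic motion has a false lock. Then $\sigma=\nabla\mathcal U$ for a smooth potential $\mathcal U$, and (15) takes the form*

$$V=\mathcal T(z)+\mathcal U(X)+\tfrac12\tilde\beta^TP\tilde\beta.$$

*If $\sigma=\lambda(X)\tau$ with a smooth weight $\lambda>0$, then $\lambda=\Phi'(\mathcal U^0)$ for an increasing $C^1$ function $\Phi$.*

*Proof:* Take $\mathcal U=\mathcal H(\cdot,0)$ and $\mathcal T=\mathcal H(I,\cdot)$, and use (16).

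If $d\mathcal U=\lambda\,d\mathcal U^0$, then $d\lambda\wedge d\mathcal U^0=0$. Since regular level sets of $\mathcal U^0$ are connected, $\lambda$ is constant on each of them. On a critical level below the maximum, every neighborhood of every point meets all slightly higher levels. By continuity, $\lambda$ is constant on that level too. The maximum level is a single point. Thus $\lambda$ is a function of $\mathcal U^0$, which is continuous by compactness, and $\Phi$ is its primitive. $\square$

These are the three terms of the Lyapunov function of [1], together with its generalized Wahba potential. The next statement concerns bias updates that respond to some attitude error only through the filter dynamics.

**Corollary 4.5.** *Assume (A1) and (A2). Suppose that an axis $e\ne0$ satisfies $CBe=0$ and $G(s)e\not\equiv0$. Then the conclusions of Theorem 4.2 hold. The condition $G(s)e\not\equiv0$ is automatic if the estimator is locally exponentially stable for a body at rest.*

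*Proof:* Suppose that $G$ is positive real. The nonnegative function $\operatorname{Re}e^TG(i\nu)e$ has integral $\pi e^TCBe=0$ over the real line, so it vanishes. Positive semidefiniteness gives $(G(i\nu)+G(i\nu)^*)e=0$, and hence $G(s)e=-G(-s)^Te$.

The two sides have their poles in opposite open half-planes and vanish at infinity. Both are therefore zero, a contradiction. The last assertion follows from $\det G(0)>0$. $\square$

## 5. Stability and Convergence with Linear Internal Dynamics

In this section $\mathcal U=\Phi(\mathcal U^0)$, with $\Phi$ as in (5), and

$$\sigma=\nabla\mathcal U,\qquad \dot z=A_0z+B_0\sigma,\qquad \xi=C_0z+D_0\sigma. \tag{17}$$

Put $F(s)=C_0(sI-A_0)^{-1}B_0+D_0$. For a symmetric matrix $\Pi\succ0$, define

$$\mathcal D=\sigma^T(C_0z+D_0\sigma)-z^T\Pi(A_0z+B_0\sigma).$$

Along (3), the derivative of $\mathcal U+\frac12z^T\Pi z$ is $b\cdot y-\mathcal D$. Therefore

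$$V=\mathcal U+\tfrac12z^T\Pi z+\tfrac12\tilde\beta^TP\tilde\beta\quad\text{satisfies}\quad\dot V=-\mathcal D. \tag{18}$$

### A. Necessity of the Lagrange-d'Alembert Form

We use two classical facts [19]. First, a positive real matrix whose determinant is not identically zero has a positive real inverse, and subtracting a pole at infinity preserves positive realness. Second, a minimal realization of a proper positive real $F$ admits $\Pi\succ0$ with $\mathcal D\ge0$ for all $(z,\sigma)$. This is the positive real lemma.

**Theorem 5.1.** *Let the realization in (17) be minimal, assume (A1) and (A2), and fix $P$. The following are equivalent.*

**(a)** *No periodic motion has a false lock.*

**(b)** *The zero error is Lyapunov stable for every periodic motion.*

**(c)** *$F$ is positive real.*

**(d)** *There is $\Pi\succ0$ with $\mathcal D\ge0$ for all $(z,\sigma)$.*

*If $D_0=0$, they are also equivalent to:*

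**(e)** *In suitable linear coordinates $z=(\xi,\zeta)$, the equations for $\hat R$ and $z$ are the Lagrange-d'Alembert equations of*

$$\mathcal L=\tfrac12\xi^T\Lambda\xi+\tfrac12|\zeta|^2-\mathcal U,\qquad\Lambda\succ0,$$

*with a generalized force of nonpositive power. Here $\zeta$ is the velocity of auxiliary cyclic coordinates. The measurements and $\hat\beta$ are held fixed in variations, as in [1].*

*Proof:* By Theorem 4.2, either (a) or (b) implies that $G$ is positive real. The linearized filter has $y=J_0\theta$ with $J_0=\Phi'(0)J\succ0$, so

$$G(s)^{-1}=sJ_0^{-1}+F(s).$$

This gives (c), and the positive real lemma gives (d). Under (d), $\mathcal U+\frac12z^T\Pi z$ is an energy. The proof of Theorem 4.1 then gives (a), and (18) gives (b).

Let $D_0=0$. By (2), the variation $\delta\hat R=-\eta^\times\hat R$ gives $\delta\xi=\dot\eta+\xi\times\eta$ and $\delta\mathcal U=-\sigma\cdot\eta$. The Lagrange-d'Alembert equations with force $(f_1,f_2)$ are thus

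$$\Lambda\dot\xi+\xi\times\Lambda\xi=\sigma+f_1,\qquad\dot\zeta=f_2. \tag{19}$$

If the power $\xi\cdot f_1+\zeta\cdot f_2$ is nonpositive, the sum of the kinetic and potential terms is an energy. So (e) implies (a).

Conversely, assume (d). Since $\mathcal D$ is affine in $\sigma$, we have $C_0=B_0^T\Pi$ and $z^T\Pi A_0z\le0$. The matrix $B_0$ is injective, because $B_0e=0$ puts $(J_0^{-1}e,0)$ in the kernel of $A$. Hence $\Lambda=(B_0^T\Pi B_0)^{-1}$ is positive definite.

Let the columns of $Z$ be a $\Pi$-orthonormal basis of $\ker C_0$, and write $z=B_0\Lambda\xi+Z\zeta$. In these coordinates $\Pi=\operatorname{diag}(\Lambda,I)$ and $\Pi\dot z=\Pi A_0z+(\sigma,0)$. This is (19) with

$$(f_1,f_2)=\Pi A_0z+(\xi\times\Lambda\xi,0),$$

whose power is $z^T\Pi A_0z\le0$. $\square$

In the strictly proper case the proof also gives $sF(s)\to\Lambda^{-1}\succ0$. Thus no filter covered by Theorem 5.1 can avoid false lock while attenuating high frequencies at a higher order than the variational filter $F=(ms+d)^{-1}I$.

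### B. Domain of Convergence

The next theorem shows that strict dissipation is sufficient. It contains the almost global convergence statement of [1] for smooth $\Phi$ and bounded angular velocity. We give the proof, which uses standard invariance and cone arguments, because the equations with bias are nonautonomous.

**Theorem 5.2.** *Allow the matrices in (17) to depend smoothly on $\hat R$. Suppose that there are a constant $\Pi\succ0$ and $c>0$ such that, for all $z,\sigma,\hat R$,*

$$\mathcal D\ge c|z|^2,\qquad B_0^TB_0+D_0+D_0^T\succ0. \tag{20}$$

*Then, for every $P$ and every motion with bounded angular velocity, the zero error is locally exponentially stable and attracts an open set of full measure.*

*Proof:* By (18), all solutions are bounded. Suppose that $R$ is continuous and that $\mathcal D=0$ along a solution on an interval. Then $z=0$, so $B_0\sigma=0$ and $\sigma^TD_0\sigma=0$. By (20), $\sigma=0$. Hence $X$ rests at a critical point $X_c$ of $\mathcal U$, and the equation for $X$ gives $\tilde\beta=0$.

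Take any solution and any sequence $t_k\to\infty$. By the Arzelà-Ascoli theorem, a subsequence of the solution and the motion, shifted by $t_k$, converges uniformly on $[0,1]$. The limit solves the error equations for a continuous $R$, and $V$ is constant along it. It is therefore one of the four equilibria $(X_c,0,0)$. Since the limit set of a bounded solution is connected, every solution converges to one equilibrium.

Near an equilibrium use coordinates $\chi=(\theta,z,\tilde\beta)$ with $X=e^{\theta^\times}X_c$. Let $J_c$ be the nonsingular Hessian of $\mathcal U$ there, and put

$$Q(\chi)=\tfrac12\big(\theta^TJ_c\theta+z^T\Pi z+\tilde\beta^TP\tilde\beta\big).$$

The linearized equations give $\dot Q=-\mathcal D$ with $\sigma=J_c\theta$. By the argument of the first paragraph, $Q$ decreases strictly over a unit interval along every nonzero linearized solution.

The curves $[0,1]\to\mathrm{SO}(3)$ with a given Lipschitz bound form a compact set. Hence this decrease is at least $2c_2|\chi|^2$, with $c_2>0$ independent of the initial time. The nonlinear solution maps $\Psi_k$ from time $k$ to time $k+1$ have uniformly bounded second derivatives near the equilibrium. On a small ball independent of $k$, it follows that

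$$Q(\Psi_k\chi-\Psi_k\chi')\le Q(\chi-\chi')-c_2|\chi-\chi'|^2. \tag{21}$$

At $X_c=I$, the form $Q$ is positive definite. Taking $\chi'=0$ in (21) proves uniform local exponential stability, and the domain of attraction is therefore open.

At each other equilibrium, $Q$ has a negative direction. Let $S_k$ be the Borel set of states at time $k$ whose solutions stay in the ball at all integer times from $k$ onward and converge to its center. For two such solutions, the value of $Q$ on their difference is nonincreasing at these times and tends to zero. Thus $Q(\chi-\chi')\ge0$ for all $\chi,\chi'\in S_k$.

Every line parallel to a fixed negative direction therefore meets $S_k$ at most once, so $S_k$ is null by Fubini's theorem. Solution maps are diffeomorphisms onto their images. The initial errors attracted to these three equilibria thus lie in a countable union of null sets. $\square$

The estimator (5) satisfies (20) with $\Pi=mI$, for every $D\succ0$. If $F$ is any proper positive real matrix, then $F(s+\epsilon)+\epsilon I$ has a realization satisfying (20) for every $\epsilon>0$. So each filter in Theorem 5.1 either can be falsely locked, or is a limit of filters that converge almost globally for all motions with bounded angular velocity.

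## 6. Examples

*Saturated innovation.* Replace $\sigma$ in (5) by $\tau/\sqrt{1+|\tau|^2}$, as one might do to limit the effect of outliers. The linearization at zero error is that of (5) with $\Phi'=1$. The estimator is therefore locally exponentially stable for every motion with bounded angular velocity.

However, $|\tau|$ is not a function of $\mathcal U^0$, since it vanishes at a saddle and not on the rest of that level set. By Corollary 4.4, applied to the averaged filter, and Proposition 4.3, false lock occurs for every choice of $m,D,P$. Linearization at zero error cannot detect this failure.

*Velocity or position aiding.* For a body that rotates without translating, the accelerometer reading rotated by $\hat R$ is $-Xg$, where $g$ is gravity. An aided observer of the form (2) carries its velocity and position errors in $z$. Suppose that its bias update uses only $z$ and one magnetometer direction $e$. Then $CBe=0$. If (A1) holds and the observer is locally exponentially stable at rest, Corollary 4.5 shows that some periodic rotation makes it unstable, whatever its gains.

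*One rotating reference direction.* Let the complementary filter, with its usual bias law, use the single unit reference $e^{t\omega_0^\times}e_0$, where $\omega_0\times e_0\neq0$. In the frame rotating with this reference, the errors obey (3)–(4) with

$$\sigma=e_0\times Xe_0,\qquad\xi=k\sigma+\omega_0-X\omega_0,\qquad k>0.$$

Here $B=I$, $C=I-e_0e_0^T$ and $A=-\omega_0^\times-kC$. The Lyapunov function $|\theta|^2$ and LaSalle's principle give (A1). For a nonzero $\theta\perp e_0$, the vector $v=-A\theta$ satisfies $v^TG(0)v=k|\theta|^2$, which gives (A2).

Moreover, $CBe_0=0$ and $CABe_0=-\omega_0\times e_0\ne0$. By Corollary 4.5, for all $k$ and $P$, some motion that is periodic in the rotating frame makes the zero error unstable. The bias-free convergence result of [9] therefore does not extend to this bias law for all motions.

*An explicit critical rate.* The destabilizing motion need not be fast. In (5) take $K=I$, $\Phi'=1$, $D=dI$ and $P=pI$ with $p>m$. Keep the attitude filter, but drive the bias estimate by the smoothed signal $dz$ in place of $\tau$. For a steady spin at rate $\varpi$, the linearized errors transverse to the spin axis have the characteristic equation

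$$(s-i\varpi)(ms^2+ds+2)+2d/p=0.$$

The axial errors obey the same equation with $\varpi=0$, which is Hurwitz because $p>m$.

An imaginary root $s=i\nu$ requires $\nu^2=2/m$ and $\varpi=\nu(1-m/p)$. For large $|\varpi|$, the root near $i\varpi$ has real part asymptotic to $2d/(pm\varpi^2)>0$. The zero error is therefore stable below, and unstable above, the rate

$$|\varpi|=\sqrt{2/m}\,(1-m/p).$$

With the values $m=5$ and $p=2000$ used in [1], this rate is about $0.63$ rad/s.

## 7. Conclusion

For invariant attitude filters with a constant-gain bias integrator, under (A1)–(A3), an energy exists exactly when no periodic motion produces a false lock. Almost global convergence for arbitrary motion therefore forces the gradient bias law and the energy balance on which the variational attitude estimator is built. Slow bias adaptation cannot replace this structure. For the Wahba gradient followed by a strictly proper minimal linear filter, the condition is the Lagrange-d'Alembert principle itself.

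Two questions remain open. One is the corresponding necessary and sufficient condition when a bound on the angular velocity is prescribed. The other is when the energy can be chosen smooth in the internal state.
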